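\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setenumerate{label=(\roman*),noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Four}{\mathscr{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Kernel Mean Estimation for Functions of Random Variables:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate of Simon-Gabriel, \'Scibior, Tolstikhin and Sch\"olkopf for estimating the Mat\'ern mean embedding of $f(X)$ from a weighted sample representing $X$. It uses the Fourier transform of the kernel, one frequency cutoff and the chain rule. It also removes the logarithmic factor from their bound.

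In addition, we prove their consistency theorem in a few lines and deduce a rate for functions of two independent variables. An example shows that the integrability of the derivatives of $f$, which the original proof uses tacitly, cannot be dropped.
\end{abstract}

\section{Introduction}

Many probabilistic computations pass a random variable $X$ through a function $f$ and ask for the law of the result. When $X$ is represented by a weighted sample $\{(x_i,w_i)\}_{i=1}^n$, the natural answer is $\{(f(x_i),w_i)\}_{i=1}^n$. For i.i.d.\ points with equal weights its accuracy is easy to analyse. Once a sample has been compressed or optimised, however, its points may be dependent and its weights negative, and often we know little more than that it approximates the kernel mean embedding (KME) of $X$.

Following a proposal of \citet{schoelkopf15}, \citet{simon16} showed that this knowledge, together with some control of the weights, is enough. They proved that the transformed sample consistently estimates the KME of $f(X)$, and their main theorem gives a rate for Mat\'ern kernels. The proof of that rate fills a long appendix and draws on a good deal of outside theory.

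In this paper we prove it in under a page. The idea is to test the sample against the functions $x\mapsto e^{i\omega\cdot f(x)}$. Each derivative of such a function costs one power of $\omega$, and the spectrum of the output kernel decays fast enough to pay for all the derivatives we need.

The rest of this section recalls what we need about KMEs and compares our argument with earlier ones. Section~\ref{sec:cons} treats consistency and Section~\ref{sec:finite} the rate; neither depends on the other. Section~\ref{sec:multi} gives an application to functions of two variables, and Section~\ref{sec:final} concludes.

\subsection{Background on kernel mean embeddings}

Let $k$ be a bounded measurable positive definite kernel with reproducing kernel Hilbert space (RKHS) $\HH_k$. For a finite signed measure $\nu$, write $\nu(g):=\int g\,d\nu$ and $\mu_\nu:=\int k(x,\cdot)\,d\nu(x)$. The reproducing property gives
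\begin{equation}\label{eq:norm}
\norm{\mu_\nu}_k^2=\sup_{\norm{u}_k\le1}|\nu(u)|^2=\iint k(x,x')\,d\nu(x)\,d\nu(x').
\end{equation}
Given $X\sim P$, a weighted sample, a map $f\colon\X\to\Z$ and kernels $k_x,k_z$ on $\X,\Z$, we set
\begin{align*}
\mu_X&:=\int k_x(x,\cdot)\,dP(x), & \hat\mu_X&:=\sum_i w_i\,k_x(x_i,\cdot),\\
\mu_{f(X)}&:=\int k_z(f(x),\cdot)\,dP(x), & \hat\mu_{f(X)}&:=\sum_i w_i\,k_z(f(x_i),\cdot).
\end{align*}
Points and weights may depend on $n$. The input error $\hat\mu_X-\mu_X$ is the embedding of
\[
\nu_n:=\sum_{i=1}^n w_i\delta_{x_i}-P,
\]
and the output error $\hat\mu_{f(X)}-\mu_{f(X)}$ is the embedding of the image of $\nu_n$ under $f$.

Put $\br{\xi}:=(1+|\xi|^2)^{1/2}$ and $e_\xi(x):=e^{i\xi\cdot x}$. The Mat\'ern kernel of smoothness $s>d/2$ on $\R^d$ is
\[
k^s(x,x'):=\frac{2^{1-s}}{\Gamma(s)}|x-x'|^{s-d/2}K_{d/2-s}(|x-x'|)
=(2\pi)^{-d/2}\int e_\xi(x-x')\,\br{\xi}^{-2s}\,d\xi ,
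\]
where $K_a$ is the Macdonald function. The second equality \citep[Theorem~6.13]{wendland04} is the only fact about these kernels needed for the rate. Inserting it in \eqref{eq:norm} and using Fubini's theorem gives
\begin{equation}\label{eq:spectral}
\norm{\mu_\nu}_{k^s}^2=(2\pi)^{-d/2}\int|\nu(e_\xi)|^2\,\br{\xi}^{-2s}\,d\xi .
\end{equation}

Let $\Four$ be the unitary Fourier transform, and for complex-valued $g\in L^2(\R^d)$ let
\[
\norm{g}_t^2:=\int\br{\xi}^{2t}\,|\Four g(\xi)|^2\,d\xi\qquad(t\ge0).
\]
By Plancherel's theorem, $\norm{g}_0$ is the $L^2$ norm, and for integer $t$ the norm $\norm{g}_t$ is equivalent to the sum of the $L^2$ norms of the weak derivatives of order at most $t$. If $g$ is continuous and $\norm{g}_s<\infty$ with $s>d/2$, then $\Four g$ is integrable and $\nu(g)=(2\pi)^{-d/2}\int\Four g(\xi)\,\nu(e_\xi)\,d\xi$ by Fourier inversion. Cauchy--Schwarz and \eqref{eq:spectral} then yield
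\begin{equation}\label{eq:dual}
|\nu(g)|\le\norm{g}_s\,\norm{\mu_\nu}_{k^s}.
\end{equation}

\subsection{Earlier approaches}

\citet{simon16} write the squared output error as an integral over $z\in\Z$ of squared quadrature errors for the functions $h(f(\cdot)-z)$, where $h$ is a convolution square root of $k_z$. They bound each of these by adapting Theorem~1 of \citet{kanagawa16}, which brings in Mercer expansions, fractional powers of an integral operator, real interpolation and Besov spaces. Their bound is constant in $z$, hence not integrable. They therefore cut $\Z$ at a radius $R$, estimate Bessel functions outside the ball, and solve for $R$. This last part produces a factor $(\log n)^{d'}$. We know of no other proof of their theorem.

We integrate over frequencies instead, which makes the integral converge without truncation. The tools are not new. Formula \eqref{eq:spectral} is standard \citep{sriperumbudur10} and even occurs as an intermediate line of the original proof. Our Step~1 proves from scratch the Sobolev case of the bound of \citet{kanagawa16}, and the idea of splitting an integrand into an RKHS part and a small remainder comes from their work. For deterministic points, \citet{kanagawa20} take a band-limited RKHS part, built from Calder\'on's formula so as to control the remainder uniformly. We need only $L^2$ control, so a sharp frequency cutoff suffices; this is the textbook way of interpolating between Sobolev spaces. Finally, \citet{bharti23} bound the output error by the input error when the functions $k_z(z,f(\cdot))$ lie in the input RKHS, which corresponds to the case $\theta=1$ below.

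\section{Main results}

The two theorems of this section are Theorems~1 and~2 of \citet{simon16}, the second with a stronger conclusion.

\subsection{Consistency}\label{sec:cons}

A continuous kernel on a compact space $\X$ is \emph{$c_0$-universal} if its RKHS is dense in $C(\X)$.

\begin{theorem}\label{th:cons}
Let $f\colon\X\to\Z$ be a continuous map between compact Hausdorff spaces, and let $P$ be a Borel probability measure on $\X$. Suppose that $k_x$ and $k_z$ are continuous, that $k_x$ is $c_0$-universal, and that $\sum_i|w_i|\le M$ for all $n$. Then $\hat\mu_X\to\mu_X$ implies $\hat\mu_{f(X)}\to\mu_{f(X)}$.
\end{theorem}

\begin{proof}
We use the classical finite-net argument for equicontinuous classes \citep[cf.][]{rao62}. The family $\mathcal G:=\{u\circ f:\norm{u}_{k_z}\le1\}$ is uniformly bounded. It is equicontinuous, because
\[
|u(f(x))-u(f(x'))|\le\norm{k_z(f(x),\cdot)-k_z(f(x'),\cdot)}_{k_z}
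\]
and the right side tends to $0$ as $x'\to x$. Fix $\varepsilon>0$. By the Arzel\`a--Ascoli theorem and universality, there are $h_1,\dots,h_J\in\HH_{k_x}$ such that every $g\in\mathcal G$ is uniformly within $\varepsilon$ of some $h_j$. By \eqref{eq:norm},
\[
\norm{\hat\mu_{f(X)}-\mu_{f(X)}}_{k_z}=\sup_{g\in\mathcal G}|\nu_n(g)|
\le(M+1)\,\varepsilon+\max_j\norm{h_j}_{k_x}\norm{\hat\mu_X-\mu_X}_{k_x}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Finite sample guarantees}\label{sec:finite}

Now let the points and weights be random, with arbitrary dependence, and let $\E$ denote expectation over them. As in the original proof, constants in $O(\cdot)$ are non-random. The following sampling condition goes back to \citet{kanagawa16}.

\begin{assumption}\label{ass}
For some probability measure $Q$ on $\R^d$ with bounded Lebesgue density and full support, the density $dP/dQ$ exists and is bounded, and for some $D$ not depending on $n$,
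\[
\E\Big[\frac1n\sum_{i=1}^n g(x_i)^2\Big]\le D\int g^2\,dQ\qquad\text{for all }g\in L^2(Q).
\]
\end{assumption}

One convention must be made explicit. By an \emph{$\alpha$-times differentiable} function we mean one whose derivatives up to order $\alpha$ exist and are locally square-integrable. This includes every $C^\alpha$ function, but the top derivatives may also be discontinuous or unbounded. The original proof relies on this reading when it places $h(f(\cdot)-z)$, times a cutoff, in a Sobolev space. Appendix~\ref{ap:example} shows that without the integrability the statement is false, even with the logarithmic factor.

\begin{theorem}\label{th:rate}
Let $f\colon\R^d\to\R^{d'}$ be $\alpha$-times differentiable. Let $k_x=k^{s_1}$ on $\R^d$ and $k_z=k^{s_2}$ on $\R^{d'}$, where $s_1>d/2$, $s_2>d'$, and $\alpha$, $s_1$, $s_2/2$ are positive integers. Suppose that Assumption~\ref{ass} holds, that one compact set $\mathcal K$ carries $P$ and the laws of all the $x_i$, and that for some $b>0$ and $0<c\le1/2$:
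\begin{enumerate}
\item $\E\norm{\hat\mu_X-\mu_X}_{k_x}^2=O(n^{-2b})$;
\item $\sum_i w_i^2=O(n^{-2c})$ almost surely.
\end{enumerate}
Then, with $\theta:=\min\big(\frac{s_2}{2s_1},\frac{\alpha}{s_1},1\big)$ and $r:=\theta b-(1/2-c)(1-\theta)$,
\[
\E\norm{\hat\mu_{f(X)}-\mu_{f(X)}}_{k_z}^2=O(n^{-2r}).
\]
\end{theorem}

The bound of \citet{simon16} is $O\big((\log n)^{d'}n^{-2r}\big)$, stated for $r>0$. In the benchmark case of i.i.d.\ points with equal weights we have $b=c=1/2$, so for $\theta=1$ Theorem~\ref{th:rate} returns exactly the usual rate $O(n^{-1})$.

\begin{proof}
Put $m:=\theta s_1=\min(s_2/2,\alpha,s_1)$, a positive integer. Put also $A:=n^{-2b}$ and $B:=n^{1-2c}\ge1$, so that $A^\theta B^{1-\theta}=n^{-2r}$. Constants $C$ do not depend on $n$, nor on the function $g$ or the frequency $\omega$ below.

\medskip\noindent\textbf{Step 1: One test function.}
We claim that for every continuous $g\in L^2(\R^d)$,
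\begin{equation}\label{eq:one}
\E|\nu_n(g)|^2\le C\,n^{-2r}\norm{g}_m^2 .
\end{equation}
Two bounds are immediate. By \eqref{eq:dual} and (i),
\begin{equation}\label{eq:smooth}
\E|\nu_n(g)|^2\le CA\norm{g}_{s_1}^2 .
\end{equation}
By Cauchy--Schwarz, (ii) and Assumption~\ref{ass},
\begin{equation}\label{eq:rough}
\E|\nu_n(g)|^2\le2\,\E\Big[\sum_i w_i^2\,\sum_i|g(x_i)|^2\Big]+2\int|g|^2dP
\le CB\int|g|^2dQ\le CB\norm{g}_0^2 .
\end{equation}
We use the better of the two at each frequency. Let $\Omega$ be the ball $\{\xi:A\br{\xi}^{2s_1}\le B\}$ and let $g_1:=\Four^{-1}(\mathbf 1_\Omega\,\Four g)$. Since $\mathbf 1_\Omega\,\Four g\in L^1\cap L^2$, both $g_1$ and $g-g_1$ are continuous and square-integrable. Applying \eqref{eq:smooth} to $g_1$ and \eqref{eq:rough} to $g-g_1$ gives
\[
\E|\nu_n(g)|^2\le C\int\min\big(A\br{\xi}^{2s_1},B\big)\,|\Four g(\xi)|^2\,d\xi
\le C\,A^\theta B^{1-\theta}\norm{g}_{\theta s_1}^2 ,
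\]
because $\min(p,q)\le p^\theta q^{1-\theta}$ for $p,q>0$. This is \eqref{eq:one}.

\medskip\noindent\textbf{Step 2: Integrating over the output frequencies.}
Fix a smooth compactly supported $\varphi$ equal to $1$ on $\mathcal K$, and set
\[
g_\omega(x):=\varphi(x)\,e^{i\omega\cdot f(x)},\qquad\omega\in\R^{d'}.
\]
By the product and chain rules, every partial derivative of $g_\omega$ of order at most $m$ is $e^{i\omega\cdot f}$ times a polynomial in $\omega$ of degree at most $m$. Its coefficients are finite sums of compactly supported products of derivatives of $\varphi$ and $f$. In each product at most one factor is a derivative of $f$ of order $m$, and all other factors are continuous. The coefficients are therefore fixed functions in $L^2$, and so\footnote{These classical derivatives are also weak derivatives. This is clear for $f\in C^m$. In general, use on almost every line parallel to an axis the fact that an everywhere differentiable function on a compact interval with integrable derivative is the integral of that derivative \citep[Theorem~7.21]{rudin87}.}
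\begin{equation}\label{eq:chain}
\norm{g_\omega}_m\le C\,\br{\omega}^m .
\end{equation}
Almost surely $\nu_n$ is carried by $\mathcal K$, so that $\nu_n(e_\omega\circ f)=\nu_n(g_\omega)$ for all $\omega$. Apply \eqref{eq:spectral} to the image of $\nu_n$ under $f$, then Tonelli's theorem, \eqref{eq:one} and \eqref{eq:chain}:
\[
\E\norm{\hat\mu_{f(X)}-\mu_{f(X)}}_{k_z}^2
=(2\pi)^{-d'/2}\int_{\R^{d'}}\E|\nu_n(g_\omega)|^2\,\br{\omega}^{-2s_2}\,d\omega
\le C\,n^{-2r}\int_{\R^{d'}}\br{\omega}^{2m-2s_2}\,d\omega .
\]
The last integral is finite, since $2s_2-2m\ge s_2>d'$.
\end{proof}

\begin{remark}
The same proof gives a larger exponent when $s_2$ is the limiting parameter, and it allows all real $s_1>d/2$ and $s_2>d'/2$. Indeed, H\"older's inequality $\norm{g}_m\le\norm{g}_0^{1-m/\alpha}\norm{g}_\alpha^{m/\alpha}$ extends \eqref{eq:chain} to real $m\in[0,\alpha]$. Hence the conclusion holds with $\theta=m/s_1$ whenever $0<m\le\min(\alpha,s_1)$ and $m<s_2-d'/2$. Note that $s_2-d'/2>s_2/2$ if $s_2>d'$.
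\end{remark}

\section{Functions of multiple arguments}\label{sec:multi}

Given a weighted sample of a pair $(X,Y)$, the theorems apply with the pair as input. If $X$ and $Y$ are independent, one may instead combine separate samples $\{(x_i,w_i)\}_{i=1}^n$ and $\{(y_j,u_j)\}_{j=1}^n$ into
\[
\hat\mu_{f(X,Y)}:=\sum_{i,j=1}^n w_iu_j\,k_z\big(f(x_i,y_j),\cdot\big).
\]
\citet[Section~3.1]{simon16} prove consistency of this estimator but give no rate, the obstacle being that the Mat\'ern class is not closed under tensor products. Formula \eqref{eq:spectral} gets around this.

\begin{corollary}
Let $X\in\R^{d_x}$ and $Y\in\R^{d_y}$ be independent, and let their two weighted samples be independent of each other. Suppose that each satisfies Assumption~\ref{ass}, the support condition, and (i) and (ii) of Theorem~\ref{th:rate}, with the same $b,c$ and with Mat\'ern kernels $k_x,k_y$ of integer smoothness $s_x>d_x/2$ and $s_y>d_y/2$. Let $f$, $k_z$ and $\theta$ be as in Theorem~\ref{th:rate} for $d=d_x+d_y$ and $s_1=s_x+s_y$. Then
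\[
\E\norm{\hat\mu_{f(X,Y)}-\mu_{f(X,Y)}}_{k_z}^2=O\big(n^{-2(\theta b-(1-2c)(1-\theta))}\big).
\]
\end{corollary}

\begin{proof}
The product sample has $N=n^2$ points in a fixed compact set, and its squared weights sum to $O(N^{-2c})$. The inequality in Assumption~\ref{ass} says that the average law of the points is at most $DQ$. By independence, the product sample thus satisfies the assumption with the product of the two reference measures.

Let $\nu$ be its error measure. Formula \eqref{eq:spectral} holds for the kernel $k_x\otimes k_y$ with the weight $\br{\xi}^{-2s_x}\br{\eta}^{-2s_y}$, which is at least $\br{(\xi,\eta)}^{-2s_1}$. Hence
\[
\norm{\mu_\nu}_{k^{s_1}}\le\norm{\hat\mu_X\otimes\hat\mu_Y-\mu_X\otimes\mu_Y}_{k_x\otimes k_y}
\le\norm{\hat\mu_X-\mu_X}_{k_x}\norm{\hat\mu_Y}_{k_y}+\norm{\mu_X}_{k_x}\norm{\hat\mu_Y-\mu_Y}_{k_y}.
\]
By independence, the right side has second moment $O(n^{-2b})=O(N^{-b})$. The proof of Theorem~\ref{th:rate} treats each sample size separately, so we may apply it with $(N,b/2)$ in place of $(n,b)$.
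\end{proof}

\section{Conclusion and future work}\label{sec:final}

The Mat\'ern rate for functions of random variables follows from two elementary estimates: a frequency cutoff controls the quadrature error of one function, and the chain rule controls the functions $e^{i\omega\cdot f}$. The output kernel enters only through the moment of order $2m$ of its spectral measure. The proof therefore covers every continuous translation-invariant output kernel for which this moment is finite, including the Gaussian kernel. We have not addressed whether the exponent is optimal, or what should replace compact support for unbounded inputs.

\begin{thebibliography}{9}
\small

\bibitem[Bharti et~al.(2023)]{bharti23}
A.~Bharti, M.~Naslidnyk, O.~Key, S.~Kaski, and F.-X. Briol.
Optimally-weighted estimators of the maximum mean discrepancy for likelihood-free inference.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2301.11674.

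\bibitem[Kanagawa et~al.(2016)]{kanagawa16}
M.~Kanagawa, B.~K. Sriperumbudur, and K.~Fukumizu.
Convergence guarantees for kernel-based quadrature rules in misspecified settings.
In \emph{Advances in Neural Information Processing Systems 29}, 2016. arXiv:1605.07254.

\bibitem[Kanagawa et~al.(2020)]{kanagawa20}
M.~Kanagawa, B.~K. Sriperumbudur, and K.~Fukumizu.
Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings.
\emph{Foundations of Computational Mathematics}, 20(1):155--194, 2020.

\bibitem[Ranga~Rao(1962)]{rao62}
R.~Ranga~Rao.
Relations between weak and uniform convergence of measures with applications.
\emph{Annals of Mathematical Statistics}, 33(2):659--680, 1962.

\bibitem[Rudin(1987)]{rudin87}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem[Sch\"olkopf et~al.(2015)]{schoelkopf15}
B.~Sch\"olkopf, K.~Muandet, K.~Fukumizu, S.~Harmeling, and J.~Peters.
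Computing functions of random variables via reproducing kernel Hilbert space representations.
\emph{Statistics and Computing}, 25(4):755--766, 2015.

\bibitem[Simon-Gabriel et~al.(2016)]{simon16}
C.-J. Simon-Gabriel, A.~\'Scibior, I.~Tolstikhin, and B.~Sch\"olkopf.
Consistent kernel mean estimation for functions of random variables.
In \emph{Advances in Neural Information Processing Systems 29}, pages 1732--1740, 2016. arXiv:1610.05950.

\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet.
Hilbert space embeddings and metrics on probability measures.
\emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

\bibitem[Wendland(2004)]{wendland04}
H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\end{thebibliography}

\appendix

\section{Pointwise differentiability is not enough}\label{ap:example}

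This appendix justifies the convention stated before Theorem~\ref{th:rate} and is not used in any proof above. Take $d=d'=\alpha=s_1=1$ and $s_2=2$, so that $\theta=1$, and let
\[
f(x):=x^2\sin(x^{-9}),\qquad f(0):=0 .
\]
This function has a derivative at every point, but $f'$ is not square-integrable near $0$.

Let $P$ be uniform on $[0,1]$. Draw $y_i$ uniformly from the cell $[\frac{i-1}{n},\frac in]$, independently for $i=1,\dots,n$. Let $x_1,\dots,x_n$ be these points in uniformly random order, and let $w_i=1/n$. Each $x_i$ has law $P$, so Assumption~\ref{ass} holds with $Q$ Gaussian, and (ii) holds with $c=1/2$. Since $k_x(y,y')=\sqrt{\pi/2}\,e^{-|y-y'|}$, we have $\norm{k_x(y,\cdot)-k_x(y',\cdot)}_{k_x}^2=O(1/n)$ within a cell. Thus $\hat\mu_X$ is an unbiased average of $n$ independent terms of variance $O(1/n)$, and (i) holds with $b=1$. If pointwise differentiability sufficed, the original bound would give a mean squared output error of $O(n^{-2}\log n)$. We show that this error is at least of order $n^{-3/2}$.

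Choose a smooth compactly supported $u$ with $u(z)=z$ on $[-1,1]$. Then $u\circ f=f$ on $[0,1]$, and \eqref{eq:dual}, applied to the image of $\nu_n$, gives
\begin{equation}\label{eq:lower}
\norm{u}_{s_2}^2\;\E\norm{\hat\mu_{f(X)}-\mu_{f(X)}}_{k_z}^2\ge\E|\nu_n(f)|^2=\frac1{n^2}\sum_{i=1}^n\operatorname{Var}f(y_i).
\end{equation}
Put $\delta:=n^{-1/10}$. At least $n\delta/2-2$ cells lie in $[\delta/2,\delta]$. On each of them the phase $x^{-9}$ is monotone, and its derivative has modulus between $9n$ and $9\cdot2^{10}n$. The phase therefore runs through a full period. Within a period, the sine is at least $1/2$ on a set of length $2\pi/3$, and at most $-1/2$ on a set of the same length. It follows that each of the events $f(y_i)\ge\delta^2/8$ and $f(y_i)\le-\delta^2/8$ has probability at least $p:=(2\pi/3)/(9\cdot2^{10})$. Hence $\operatorname{Var}f(y_i)\ge p\,\delta^4/64$ for these cells. For large $n$, the right side of \eqref{eq:lower} is then at least a positive constant times $n^{-1}\delta^5=n^{-3/2}$.

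\end{document}
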